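\documentclass[10pt,a4paper]{amsart}
\usepackage[margin=22mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dK}{d_{\mathrm{Kol}}}
\newcommand{\dT}{d_{\mathrm{TV}}}
\newcommand{\uM}{\underline{M}}
\newcommand{\oM}{\overline{M}}
\newcommand{\oP}{\overline{P}}

\begin{document}

\title{Two-Sided Gamma--Stein Bounds for Satterthwaite's Approximation}
\author{Claude}
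\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the error made when a sum of independent Gamma variables is replaced by the Gamma law with the same mean and variance. The result holds for all shapes and scales in the Kolmogorov distance and in the Zolotarev metrics of orders 1 and 2. It holds in total variation when the matched shape is at least one. We also give upper bounds with explicit constants, which improve those of Bailly, Rapin, Swan and von Sachs. The dependence on the spread of the scales becomes quadratic, and the square root in their Kolmogorov bound disappears. When every scale is small compared with the standard deviation of the sum, we find the exact asymptotic constants. The upper bounds come from an identity that writes the error as the integral of the second derivative of the Stein solution against a positive measure. For pooled variances, Gaussian time series and Wishart traces, the Kolmogorov rate $n^{-1/4}$ is replaced by the optimal rate $n^{-1/2}$.
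\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Many variance estimators and quadratic test statistics are distributed as positive linear combinations of independent chi-square variables. Since \citet{Welch} and \citet{Satt}, it has been usual to calibrate them with the scaled chi-square law that has the correct mean and variance. The procedure is exact when the coefficients are equal. This paper determines how large its error is when they are not.

Several upper bounds are known. For chi-square mixtures, \citet{Zhang} and \citet{ZGZC} compare standardized densities by Fourier methods. The difference of skewnesses appears in their estimates. It comes with fourth-order remainders that do not vanish for equal coefficients, and the largest coefficient must carry a small share of the variance. \citet{LX} treat general Gamma convolutions by Stein's method, through the distance between the size-biased and the zero-biased law. Our starting point is the work of \citet{BRSV}, who obtain sharp Stein factors for the Gamma distribution and deduce explicit bounds in terms of the scales of the summands. A matrix version of the problem is studied by \citet{BGORV}.

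Matching lower bounds are rarer. \citet{AEK} show that a smooth distance between an element of the second Wiener chaos and a centered Gamma law is comparable to the larger of the third and fourth cumulant differences. Their constants depend on the shape of the target. In Satterthwaite's approximation this shape varies with the problem, so we need estimates that are uniform in it.

We first fix notation. Let $\mathcal G_{a,b}$ be the Gamma law with shape $a$ and scale $b$. Let $G_i\sim\mathcal G_{\alpha_i,\beta_i}$, $1\le i\le N$, be independent, and put
\[
 W=\sum_{i=1}^NG_i,\qquad U\sim\mathcal G_{\alpha,\beta},\qquad
 \alpha\beta=\sum_{i=1}^N\alpha_i\beta_i,\qquad \alpha\beta^2=\sum_{i=1}^N\alpha_i\beta_i^2 .
\]
We study the four distances
\begin{gather*}
 d_j(W,U)=\sup_{\|h^{(j)}\|_\infty\le1}|\E h(W)-\E h(U)|,\qquad j=1,2,\\
 \dK(W,U)=\sup_{z}|\P[W\le z]-\P[U\le z]|,\qquad
 \dT(W,U)=\sup_{0\le h\le1}|\E h(W)-\E h(U)|.
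\end{gather*}
We write $x\lesssim y$ if $x\le Cy$ for a numerical constant $C$ that depends neither on $N$ nor on any parameter, and $x\asymp y$ if $x\lesssim y\lesssim x$.

Set $\theta_i=\beta_i/\beta$. Theorem 3.1 of \citet{BRSV} states that
\begin{equation}\label{eq:old}
 d_1(W,U)\le2A_N,\qquad d_2(W,U)\le2B_N+\alpha\beta e_\alpha A_N,
\end{equation}
where $A_N=\beta\max_i\theta_i|\theta_i-1|$, $B_N=\beta^2\max_i\theta_i^2|\theta_i-1|$, and $e_\alpha$ is the Stein factor recalled in \eqref{eq:ea}. By smoothing, the same theorem bounds $\dK(W,U)$ by a multiple of $(A_N/\beta)^{1/2}\alpha^{-1/4}$ for $\alpha\ge1$, and of $(A_N/\beta)^{\alpha/(1+\alpha)}$ for $\alpha<1$.

To state our results, choose an index $i$ with probability $w_i=\alpha_i\beta_i/(\alpha\beta)$ and let $\theta$ be the corresponding $\theta_i$. Matching the variances means that $\E\theta=1$. Define
\begin{equation}\label{eq:VL}
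 V=\E(\theta-1)^2,\qquad
 \Lambda=\E\left[\frac{(\theta-1)^2}{\theta+\sqrt{1+\alpha}}\right],\qquad
 \Theta=\sup_{s>0}\Big\{(1+s)^{-\alpha}-\prod_{i=1}^N(1+\theta_is)^{-\alpha_i}\Big\}.
\end{equation}
The skewness of $W$ exceeds that of $U$ by $2V/\sqrt\alpha$.

We make three contributions. First, we prove the explicit bounds
\[
 d_1(W,U)\le2\beta V,\qquad d_2(W,U)\le\alpha\beta^2e_\alpha V,\qquad
 \dK(W,U)\le\begin{cases}2eV/\sqrt\alpha,&\alpha\ge1,\\ 17V^\alpha,&\alpha\le1.\end{cases}
\]
Since $\beta V\le A_N$, the first two are at least as good as \eqref{eq:old} for every choice of parameters. They are also quadratic, rather than linear, in the deviations $\theta_i-1$.

Second, and this is the main result, we find the exact order of the error with no restriction on the parameters:
\[
 d_1(W,U)\asymp\frac{\alpha\beta}{\sqrt{1+\alpha}}\,\Lambda,\qquad
 d_2(W,U)\asymp\alpha\beta^2\Lambda,\qquad
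 \dK(W,U)\asymp\begin{cases}\Lambda,&\alpha\ge1,\\ \Theta,&\alpha\le1.\end{cases}
\]
For $\alpha\ge1$ we also have $\dT(W,U)\asymp\Lambda$. In these cases only the numerical constants remain to be improved.

Third, we compute the limiting constants in all four distances when $\max_i\beta_i$ is negligible compared with the standard deviation of $W$.

Section~\ref{sec:stein} presents the Stein identity on which the upper bounds rest, together with some auxiliary estimates. Section~\ref{sec:main} states and proves the three theorems. Section~\ref{sec:satt} applies them to statistical examples, and Section~\ref{sec:outlook} lists what is left open. The auxiliary results are proved in Appendix~\ref{app}.

\section{A second-order Gamma--Stein identity}\label{sec:stein}

This section collects the tools used later. Lemma~\ref{lem:known} is quoted from the literature, and the other statements are proved in Appendix~\ref{app}.

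Let $p_a$ and $P_a$ be the density and distribution function of $Z_a\sim\mathcal G_{a,1}$, and let $\oP_a=1-P_a$. Let $\cS$ be the class of $C^\infty$ functions on $[0,\infty)$ whose derivatives of all orders grow at most polynomially. By mollification, the suprema defining $d_1$, $d_2$ and $\dT$ may be restricted to $\cS$. For $h\in\cS$, put $\tilde h=h-\E h(Z_a)$. The Stein equation
\begin{equation}\label{eq:stein}
 xf'(x)-(x-a)f(x)=\tilde h(x)
\end{equation}
has exactly one solution that is bounded near zero, namely
\begin{equation}\label{eq:sol}
 f_h(x)=\frac1{xp_a(x)}\int_0^x\tilde h\,p_a
 =\int_0^1t^{a-1}e^{x(1-t)}\tilde h(xt)\,dt
 =-\int_1^\infty t^{a-1}e^{x(1-t)}\tilde h(xt)\,dt .
\end{equation}
The last two forms, used for $x\le1$ and $x\ge1$ respectively, show that $f_h\in\cS$. The Mills ratios
\[
 \uM(x)=\frac{P_a(x)}{xp_a(x)}=\int_0^1t^{a-1}e^{x(1-t)}dt,\qquad
 \oM(x)=\frac{\oP_a(x)}{xp_a(x)}=\int_1^\infty t^{a-1}e^{x(1-t)}dt
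\]
are convex. The first is increasing and the second is decreasing. Put
\[
 k(x,y)=\oM''(x)P_a(y)\ind_{\{y\le x\}}+\uM''(x)\oP_a(y)\ind_{\{y>x\}}\ge0
\]
and
\begin{equation}\label{eq:ea}
 e_a=\sup_{x>0}\frac{\E[(x-Z_a)_+^2]\,\E[(Z_a-x)_+^2]}{x^3p_a(x)},\qquad
 m_a=\sup_{x>0}\frac{P_a(x)\oP_a(x)}{xp_a(x)} .
\end{equation}

\begin{lem}[Known Stein factors]\label{lem:known}
Let $a>0$ and $h\in\cS$. If $h'$ is bounded, then
\begin{equation}\label{eq:kernel}
 f_h''(x)=\frac{h'(x)}x-\int_0^\infty k(x,y)h'(y)\,dy,\qquad \int_0^\infty k(x,y)\,dy=\frac1x,
\end{equation}
and $\|f_h\|_\infty\le\|h'\|_\infty$, $\|xf_h''\|_\infty\le2\|h'\|_\infty$. If $h''$ is bounded, then $\|f_h''\|_\infty\le e_a\|h''\|_\infty$ and $\|f_h'\|_\infty\le\frac12\|h''\|_\infty$.
\end{lem}

The last inequality is due to \citet{Luk}; see also \citet{GPR}. The rest is contained in Lemmas 2.5, 2.6 and 2.9 of \citet{BRSV}, who also show that $\sqrt a\,e_a\to\sqrt{\pi/8}$ as $a\to\infty$. Estimates of the type (i) and (ii) below are standard. We include them because we need uniformity over all $a>0$.

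\begin{lem}\label{lem:factors}
Let $a>0$ and $h\in\cS$.
\begin{enumerate}
\item[(i)] If $0\le h\le1$, then $\|f_h\|_\infty\le m_a$. Moreover $m_a\le1/a$ for $a\le1$, and $m_a\le3/\sqrt a$ for $a\ge1$.
\item[(ii)] For $j=1,2$, we have $\|f_h^{(j)}\|_\infty\le12(1+a)^{-1/2}\|h^{(j)}\|_\infty$.
\item[(iii)] For $y>0$, we have $\int_0^\infty xk(x,y)\,dx=1+\oP_a(y)/a$.
\end{enumerate}
\end{lem}

For the rest of the section we take $\beta=1$ and $a=\alpha$. Thus $\beta_i=\theta_i$ and $\alpha_i\theta_i=\alpha w_i$. Let $\xi,\xi'$ be standard exponential variables. We take $\xi,\xi',\theta,U,G_1,\dots,G_N$ independent.

\begin{lem}\label{lem:exp}
Let $\phi\in C^1[0,\infty)$ have a derivative of polynomial growth, and let $b>0$. Let $X\ge0$ have finite moments and be independent of $(\xi,\xi')$. Then
\begin{align}
 \E\phi(X+b\xi)-\E\phi(X)&=b\,\E\phi'(X+b\xi),\label{eq:e1}\\
 \E\phi(X+b\xi)-\E\phi(X+\xi)&=(b-1)\,\E\phi'(X+\xi+b\xi'),\label{eq:e2}\\
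 \E[W\phi(W)]&=\alpha\,\E\phi(W+\theta\xi).\label{eq:e3}
\end{align}
\end{lem}

Formula \eqref{eq:e3} is the size-bias representation used by \citet[Section 3]{LX}. Combined with \eqref{eq:e2}, it extracts the factor $\theta-1$ twice.

\begin{prop}[Second-order identity]\label{prop:identity}
For every $h\in\cS$,
\begin{equation}\label{eq:identity}
 \E h(W)-\E h(U)=-\alpha\,\E\big[(\theta-1)^2f_h''(W+\xi+\theta\xi')\big].
\end{equation}
\end{prop}

There is a parallel formula for Laplace transforms. For $\operatorname{Re}s>-1/\max_i\theta_i$, let $\ell_W(s)$ be the analytic logarithm of $\E e^{-s(W-\alpha)}$ with $\ell_W(0)=0$. Define $\ell_U$ in the same way, and put $D=e^{\ell_U}-e^{\ell_W}$.

\begin{lem}\label{lem:laplace}
On this half-plane,
\begin{equation}\label{eq:ell}
 \ell_W(s)=\alpha s^2\int_0^1(1-u)\,\E\left[\frac\theta{(1+us\theta)^2}\right]du,
\end{equation}
and $\ell_U$ is given by the same formula with $\theta\equiv1$. Moreover,
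\begin{align}
 \ell_U'(s)-\ell_W'(s)&=\alpha\,\E\left[\frac{s^2(\theta-1)^2}{(1+s)^2(1+s\theta)}\right],\label{eq:elldiff}\\
 D(s)&=\alpha s^3\int_0^1\!\!\int_0^1\E\left[u^2(\theta-1)^2\,
 \frac{e^{(1-r)\ell_U(s)+r\ell_W(s)}}{(1+us)^2(1+us\theta)}\right]du\,dr.\label{eq:D}
\end{align}
In particular, $\E e^{-sW}\le(1+s)^{-\alpha}$ for $s\ge0$.
\end{lem}

Formula \eqref{eq:elldiff} is the remainder of a one-point Gaussian quadrature rule. \citet[Lemma 3.1]{Clark} uses the remainder of general order, and the resulting ordering of transforms, for Bessel exit times.

Non-smooth test functions require some regularity of the law of $W$. For $Y\ge0$ with finite moments, let
\[
 \mathsf s(Y)=\sup\{|\E\phi'(Y)|:\phi\in\cS,\ \|\phi\|_\infty\le1\}.
\]
By \eqref{eq:e1}, $\mathsf s(b\xi)\le2/b$. Let $X,Y_1,Y_2$ be independent variables of this kind and let $\phi\in\cS$. Applying the definition once, and then twice, gives
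\begin{equation}\label{eq:smooth}
 |\E\phi'(X+Y_1)|\le\mathsf s(Y_1)\|\phi\|_\infty,\qquad
 |\E\phi''(X+Y_1+Y_2)|\le\mathsf s(Y_1)\,\mathsf s(Y_2)\|\phi\|_\infty .
\end{equation}
The next lemma follows the concentration-inequality approach to Stein's method; see \citet{CGS}.

\begin{lem}\label{lem:density}
For $b>0$, the density of $W+b\xi$ is at most
$\dfrac1{2\sqrt\alpha}\Big(1+\sqrt{\dfrac{1+V}b}\Big)^2$.
\end{lem}

Summands with very small scales provide almost no smoothing, and we treat them as a random shift. Put
\[
 \rho=\sqrt{1+\alpha},\qquad R=\E\left[\frac{(\theta-1)^2}{\theta\vee1}\right],\qquad S=\sum_{i:\,\theta_i<1/2}G_i .
\]
We have $R\le\E|\theta-1|\le2$ and $\theta\vee1\le\theta+\rho\le(1+\rho)(\theta\vee1)$. Hence
\begin{equation}\label{eq:R}
 R\le\min\{V,2\},\qquad \Lambda\le R\le(1+\rho)\Lambda .
\end{equation}

\begin{lem}\label{lem:shift}
We have $\dT(W,U+S)\le12\alpha m_\alpha R$ and $\E S\le4\alpha R$.
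\end{lem}

\section{Optimal Gamma approximation for sums of independent Gamma variables}\label{sec:main}

We return to general $\beta$ in the statements. Under a common rescaling of $W$ and $U$, the distance $d_j$ is homogeneous of degree $j$, while $\dK$, $\dT$ and the quantities in \eqref{eq:VL} are invariant. We therefore take $\beta=1$ in all proofs, and write $F$ for the distribution function of $W$.

\begin{thm}[Explicit bounds]\label{thm:explicit}
For all $N\ge1$ and all $\alpha_i,\beta_i>0$,
\[
 d_1(W,U)\le2\beta V,\qquad d_2(W,U)\le\alpha\beta^2e_\alpha V .
\]
If $\alpha\ge1$, then
\[
 \dK(W,U)\le\frac{2eV}{\sqrt\alpha}.
\]
If $\alpha\le1$, then $\dK(W,U)\le\dT(W,U)\le17V^\alpha$.
\end{thm}

\begin{proof}
\emph{The Zolotarev metrics.} By Lemma~\ref{lem:laplace},
\begin{equation}\label{eq:inverse}
 \E\frac1{W+\xi}=\int_0^\infty\frac{\E e^{-sW}}{1+s}\,ds\le\int_0^\infty(1+s)^{-\alpha-1}ds=\frac1\alpha .
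\end{equation}
If $\|h'\|_\infty\le1$, then $|f_h''(x)|\le2/x$, so the right side of \eqref{eq:identity} is at most $2V$ in absolute value. If $\|h''\|_\infty\le1$, then $|f_h''|\le e_\alpha$, so it is at most $\alpha e_\alpha V$.

\emph{The case $\alpha\ge1$.} Let $q=\alpha\sum_iw_i(\theta_i-1)^2q_i$, where $q_i$ is the density of $W+\xi+\theta_i\xi'$. By \eqref{eq:inverse}, $q(x)/x$ is integrable. Take $h$ with $h'\in C_c^\infty(0,\infty)$. The left side of \eqref{eq:identity} is $-\int h'(F-P_\alpha)$ and the right side is $-\int f_h''q$. Formula \eqref{eq:kernel} and Fubini's theorem give
\[
 F(y)-P_\alpha(y)=\frac{q(y)}y-\int_0^\infty k(x,y)q(x)\,dx\qquad\text{for almost every }y>0 .
\]
The right side is a difference of two nonnegative terms, and the left side is continuous. By Lemma~\ref{lem:factors}(iii),
\begin{equation}\label{eq:Kq}
 \dK(W,U)\le\Big(1+\frac1\alpha\Big)\sup_{x>0}\frac{q(x)}x .
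\end{equation}

We bound $q$ in two ways. For $X$ independent of $\xi$, the density of $X+\xi$ at $x$ is $\E[e^{-(x-X)}\ind_{\{X\le x\}}]\le\P[X\le x]$. Hence $q\le\alpha VF$. For $x=\alpha t$ with $0<t\le1$, apply $F(x)\le e^{sx}(1+s)^{-\alpha}$ with $s=1/t-1$. This gives
\begin{equation}\label{eq:q1}
 \frac{q(x)}x\le V\,t^{\alpha-1}e^{\alpha(1-t)} .
\end{equation}
The function $t^{\alpha-1}e^{\alpha(1-t)}$ increases up to $t=1-1/\alpha$ and then decreases. Its supremum is $e(1-1/\alpha)^{\alpha-1}\le e^{1/\alpha}$, with $0^0=1$. Since $q(x)/x\le V$ for $x\ge\alpha$, we get $\sup_xq(x)/x\le e^{1/\alpha}V$. The function $(\sqrt\alpha+1/\sqrt\alpha)e^{1/\alpha}$ is log-convex in $\log\alpha$. It equals $2e$ at $\alpha=1$ and is less than $5.42<2e$ at $\alpha=25$. So \eqref{eq:Kq} proves the claim for $1\le\alpha\le25$.

For the second bound, $q_i$ is at most the supremum of the density of $W+(\theta_i\vee1)\xi$. Lemma~\ref{lem:density} and Minkowski's inequality give
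\begin{equation}\label{eq:q2}
 q\le\frac{\sqrt\alpha}2\Big(\sqrt V+\sqrt{(1+V)R}\Big)^2\le(2+\sqrt3)\sqrt\alpha\,V,
\end{equation}
because $(1+V)R\le(1+V)\min\{V,2\}\le3V$. Now let $\alpha\ge25$. For $x\ge3\alpha/4$, \eqref{eq:q2} gives $q(x)/x\le5V/\sqrt\alpha$. For $x\le3\alpha/4$, \eqref{eq:q1} and $\frac34e^{1/4}\le e^{-1/27}$ give
\[
 \frac{q(x)}x\le\frac43e^{-\alpha/27}V\le\frac43\sqrt{\frac{27}{2e}}\,\frac V{\sqrt\alpha}\le\frac{3V}{\sqrt\alpha}.
\]
By \eqref{eq:Kq}, $\dK(W,U)\le5.2V/\sqrt\alpha\le2eV/\sqrt\alpha$.

\emph{The case $\alpha\le1$.} The density $p_\alpha$ is decreasing. Thus $\dT(U+y,U)=P_\alpha(y)\le y^\alpha/\Gamma(1+\alpha)$ for $y\ge0$. By Lemma~\ref{lem:shift}, Lemma~\ref{lem:factors}(i) and Jensen's inequality,
\[
 \dT(W,U)\le12R+\frac{(4\alpha R)^\alpha}{\Gamma(1+\alpha)} .
\]
Since $\Gamma(1+\alpha)\ge4/5$, we obtain
\begin{equation}\label{eq:TVsmall}
 \dT(W,U)\le17R^\alpha
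\end{equation}
when $R\le1$. For $R>1$ this inequality is trivial. Finally, $R\le V$.
\end{proof}

\begin{rem}[Comparison with earlier bounds]\label{rem:compare}
Since $\E\theta=1$, we have $V=\E[\theta(\theta-1)]\le A_N/\beta$. Theorem~\ref{thm:explicit} therefore implies \eqref{eq:old} without the term $2B_N$. The Kolmogorov bounds of \citet{BRSV} are deduced from their $d_1$ bound, so they remain valid with $V$ in place of $A_N/\beta$. If $\varepsilon=\max_i|\theta_i-1|\le1$ and $\alpha\ge1$, their Kolmogorov bound is $O(\varepsilon^{1/2}\alpha^{-1/4})$. Ours is at most $2e\,\varepsilon^2\alpha^{-1/2}$.

Let $\theta^*$ have the size-biased law of $\theta$. By \eqref{eq:e1} and \eqref{eq:e3}, the size-biased and zero-biased laws of $W$ are those of $W+\beta\theta\xi$ and $W+\beta\theta^*\xi$. They are stochastically ordered, so their Wasserstein distance is the difference of their means, which is $\beta V$. For $\alpha\ge1$, Theorem 3.1 of \citet{LX} thus gives a $d_1$ bound of order $\beta(\sqrt V+V)$.
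\end{rem}

The quantity $V$ overstates the effect of summands with a large scale and a small shape. Replacing it by $\Lambda$ gives the true order.

\begin{thm}[Exact order]\label{thm:main}
For all $N\ge1$ and all $\alpha_i,\beta_i>0$,
\[
 d_1(W,U)\asymp\frac{\alpha\beta}{\sqrt{1+\alpha}}\,\Lambda,\qquad d_2(W,U)\asymp\alpha\beta^2\Lambda .
\]
If $\alpha\ge1$, then
\[
 \dK(W,U)\asymp\dT(W,U)\asymp\Lambda .
\]
If $\alpha\le1$, then
\[
 \dK(W,U)\asymp\Theta\qquad\text{and}\qquad\Lambda\lesssim\dK(W,U)\le\dT(W,U)\lesssim\Lambda^\alpha .
\]
\end{thm}

\begin{proof}
Put $I_h(b)=|\E f_h''(W+\xi+b\xi')|$. By \eqref{eq:identity},
\begin{equation}\label{eq:I}
 |\E h(W)-\E h(U)|\le\alpha\,\E[(\theta-1)^2I_h(\theta)] .
\end{equation}

\emph{Step 1: upper bounds for $d_1$ and $d_2$.} By \eqref{eq:smooth}, $I_h(b)\le2\|f_h'\|_\infty/(b\vee1)$. If $\|h'\|_\infty\le1$, Lemmas~\ref{lem:known} and~\ref{lem:factors}(ii), together with \eqref{eq:inverse}, give
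\[
 I_h(b)\le\min\Big\{\frac2\alpha,\frac{24}{\rho(b\vee1)}\Big\}\lesssim\frac1{\rho(b+\rho)} .
\]
Here we use the first entry when $\alpha\ge1$ and $b\le\rho$, and the second otherwise. If $\|h''\|_\infty\le1$, the same lemmas give $I_h(b)\le\min\{12/\rho,1/b\}\le13/(b+\rho)$. By \eqref{eq:I}, $d_1(W,U)\lesssim\alpha\Lambda/\rho$ and $d_2(W,U)\le13\alpha\Lambda$.

\emph{Step 2: upper bound for $\dT$ when $\alpha\ge1$.} The density $p_\alpha$ is unimodal and bounded by one, so $\dT(U+y,U)\le y$ for $y\ge0$. For $\alpha\le32$, Lemma~\ref{lem:shift} and \eqref{eq:R} then give
\[
 \dT(W,U)\le12\alpha m_\alpha R+4\alpha R\lesssim\Lambda .
\]

Let $\alpha>32$. We may assume that $\Lambda\le1/32$, since otherwise $\dT(W,U)\le1\le32\Lambda$. Put $K=\sqrt{\alpha/8}$, so that $K\ge2$ and $\rho\le3K$. For $b>K$ we have $(b-1)^2/(b+\rho)\ge b/16$. Hence $\E[\theta\ind_{\{\theta>K\}}]\le16\Lambda\le1/2$, which means that $\sum_{\theta_i\le K}\alpha_i\theta_i^2\ge\alpha/2$. By concavity of the logarithm,
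\begin{equation}\label{eq:concave}
 -\log|\E e^{\ii tW}|=\frac12\sum_i\alpha_i\log(1+t^2\theta_i^2)
 \ge\sum_{\theta_i\le K}\frac{\alpha_i\theta_i^2}{2K^2}\log(1+t^2K^2)\ge2\log(1+t^2K^2).
\end{equation}
In law, $W=W_1+W_2$, where $W_1,W_2$ are independent copies of the sum with all shapes halved. The characteristic function of $W_1$ is bounded in modulus by $(1+t^2K^2)^{-1}$. So $W_1$ has a density that is continuous on $\R$ and bounded by $1/(2K)$.

Gamma convolutions are self-decomposable, and every self-decomposable law is unimodal \citep{Yamazato}. The density of $W_1$ therefore has total variation at most $1/K$, and integration by parts gives $\mathsf s(W_1)\le1/K$. For $0\le h\le1$, apply \eqref{eq:smooth} with $Y_1=W_1$ and with $Y_2=W_2$ or $Y_2=b\xi'$. We get
\[
 I_h(b)\le\frac{3}{\sqrt\alpha}\cdot\frac1K\cdot\min\Big\{\frac1K,\frac2b\Big\}\lesssim\frac1{\alpha(b+\rho)} .
\]
By \eqref{eq:I}, $\dT(W,U)\lesssim\Lambda$.

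\emph{Step 3: lower bounds.} We show that there is no cancellation in \eqref{eq:D} at low frequencies. Let $T=1/(10\rho)$ and $s=\ii t$ with $0<t\le T$. By \eqref{eq:ell}, both $|\ell_W(s)|$ and $|\ell_U(s)|$ are at most $\alpha t^2/2\le0.005$. The fraction in \eqref{eq:D} thus has argument in $[-\pi/2-0.205,\,0.005]$ and modulus at least $0.98/(1+\theta/\rho)$. After multiplication by $e^{\ii\pi/4}$, its argument lies in $[-\pi/3,\pi/3]$. With $\omega=\ii e^{\ii\pi/4}$, it follows that
\begin{equation}\label{eq:sector}
 \operatorname{Re}\big(\omega D(\ii t)\big)\ge\frac{0.98}6\,\alpha t^3\rho\Lambda\ge\frac17\,\alpha t^3\rho\Lambda,\qquad0<t\le T .
\end{equation}
The test functions $T^{-j}\cos(Tx+c)$, $c\in\R$, show that $d_j(W,U)\ge T^{-j}|D(\ii T)|$. Therefore
\[
 d_1(W,U)\ge\frac{\alpha\Lambda}{700\rho},\qquad d_2(W,U)\ge\frac{\alpha\Lambda}{70}.
\]

For the Kolmogorov distance we average over frequencies, a standard device described in \citet{Bobkov}. Integration by parts gives
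\[
 \frac{D(\ii t)}{t}=\ii\int_\R e^{-\ii t(x-\alpha)}\big(P_\alpha(x)-F(x)\big)\,dx .
\]
Let $\chi(t)=(1-|2t/T-1|)_+$. The modulus of $\int\chi(t)e^{-\ii tx}dt$ is a Fej\'er kernel in $x$ with integral $2\pi$. By Fubini's theorem and \eqref{eq:sector},
\[
 2\pi\,\dK(W,U)\ge\left|\int_0^T\chi(t)\frac{D(\ii t)}t\,dt\right|
 \ge\frac{\alpha\rho\Lambda}7\int_0^T\chi(t)t^2\,dt\gtrsim\frac\alpha{1+\alpha}\Lambda .
\]
Since $\dK\le\dT$, this and Step 2 settle the case $\alpha\ge1$.

\emph{Step 4: the Kolmogorov distance when $\alpha\le1$.} Write $L_X(s)=\E e^{-sX}$. The identity
\[
 L_U(s)-L_W(s)=\int_0^\infty se^{-sx}\big(P_\alpha(x)-F(x)\big)\,dx
\]
gives $\Theta\le\dK(W,U)$.

Next we show that $R\lesssim\Theta$. For $s\ge1$ we have $s^2/(1+s)^2\ge1/4$ and $1+s\theta\le2s(\theta\vee1)$. So the right side of \eqref{eq:elldiff} is at least $\alpha R/(8s)$. It is nonnegative for $0\le s\le1$. At $s_0=e^{1/\alpha}$ we therefore have $L_W(s_0)\le e^{-R/8}L_U(s_0)$. Also $L_U(s_0)\ge(2s_0)^{-\alpha}\ge1/(2e)$. As $R\le2$,
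\begin{equation}\label{eq:ThetaR}
 \Theta\ge\frac{1-e^{-R/8}}{2e}\gtrsim R\ge\Lambda .
\end{equation}

It remains to control the shift $S$. The function $P_\alpha$ is concave on $[0,\infty)$ and vanishes at zero. Hence, for $z>0$,
\[
 0\le P_\alpha(z)-\P[U+S\le z]\le P_\alpha(z)\,\E\min\{1,S/z\}
 \le\frac{e^2}{e-1}\,L_U(1/z)\big(1-L_S(1/z)\big).
\]
The last step uses $P_\alpha(z)\le eL_U(1/z)$ and $\min\{1,y\}\le(1-e^{-y})/(1-e^{-1})$. By Lemma~\ref{lem:shift} and $\alpha m_\alpha\le1$,
\[
 L_U(1-L_S)=(L_U-L_W)+(L_W-L_{U+S})\le\Theta+12R .
\]
Thus $\dK(U+S,U)\le5(\Theta+12R)$. A second use of Lemma~\ref{lem:shift} gives $\dK(W,U)\le5\Theta+72R$, and so $\dK(W,U)\lesssim\Theta$ by \eqref{eq:ThetaR}. The remaining inequalities follow from \eqref{eq:ThetaR}, \eqref{eq:TVsmall} and \eqref{eq:R}.
\end{proof}

\begin{rem}[A criterion for validity]\label{rem:criterion}
Along any sequence for which $\alpha$ stays away from zero, the conditions $\dK(W,U)\to0$, $\dT(W,U)\to0$ and $\Lambda\to0$ are equivalent. One cannot replace $\Lambda$ by $V/\sqrt\alpha$. Indeed, any $\alpha>0$ and any finitely supported $\theta>0$ with mean one can occur, by taking $\alpha_i=\alpha w_i/\theta_i$. Let $\alpha=\beta=1$, and let $\theta$ take two values, one of them being $M$ with probability $M^{-3/2}$. As $M\to\infty$, we have $\Lambda\sim M^{-1/2}$, while $V\sim M^{1/2}$ and $A_N\sim M^2$.
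\end{rem}

\begin{rem}[The threshold $\alpha=1$]\label{rem:threshold}
Fix $\alpha<1$. Let $\theta=\varepsilon$ with probability $\varepsilon$, and $\theta=1+\varepsilon$ otherwise. Then $V=\varepsilon(1-\varepsilon)$. Taking $s=1/\varepsilon$ in \eqref{eq:VL} gives
\[
 \dK(W,U)\ge\Theta\ge(1+1/\varepsilon)^{-\alpha}-2^{-\alpha}(2+1/\varepsilon)^{-\alpha(1-\varepsilon)/(1+\varepsilon)}\sim(1-2^{-\alpha})\varepsilon^\alpha
\]
as $\varepsilon\to0$. The exponent $\alpha$ in Theorems~\ref{thm:explicit} and~\ref{thm:main} is therefore optimal. In particular, no Kolmogorov bound linear in $V$ holds for any $\alpha<1$.
\end{rem}

When no scale is dominant, the constants can be identified.

\begin{thm}[Asymptotic constants]\label{thm:asymp}
Put $\sigma=\beta\sqrt\alpha$ and $\gamma=V/(3\sqrt{2\pi\alpha})$. Consider any sequence of sums with $V>0$ and $\delta:=\max_i\beta_i/\sigma\to0$. Then
\begin{equation}\label{eq:profile}
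 \sup_{x\in\R}e^{|x|}\Big|\P[W\le\alpha\beta+\sigma x]-\P[U\le\alpha\beta+\sigma x]-\gamma(1-x^2)e^{-x^2/2}\Big|=o(\gamma),
\end{equation}
and
\[
 \dK(W,U)\sim\gamma,\quad \dT(W,U)\sim(1+4e^{-3/2})\gamma,\quad
 d_1(W,U)\sim4e^{-1/2}\sigma\gamma,\quad d_2(W,U)\sim2\sigma^2\gamma .
\]
\end{thm}

\begin{proof}
We have $1\le\max_i\theta_i=\delta\sqrt\alpha$, and we may assume $\delta\le1/3$. For $|\operatorname{Re}s|\le1$, formula \eqref{eq:D} reads
\[
 D(s/\sqrt\alpha)=\sqrt{2\pi}\,\gamma s^3H(s).
\]
Here $H(s)$ is the average of the fraction in \eqref{eq:D}, evaluated at $s/\sqrt\alpha$, under the probability measure $3u^2du\,dr\,V^{-1}(\theta-1)^2d\P$. Each linear factor in the denominator of that fraction has modulus at least $2/3$ and lies within $\delta|s|$ of one. By \eqref{eq:ell}, both $\ell_W(s/\sqrt\alpha)$ and $\ell_U(s/\sqrt\alpha)$ tend to $s^2/2$. Thus $H(s)\to e^{s^2/2}$ for each $s$.

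To dominate $H$, let $s=c+\ii t$ with $|c|\le1$. By \eqref{eq:ell}, $\ell_W(c/\sqrt\alpha)\le9/8$. Using concavity as in \eqref{eq:concave}, together with $\sum_i\alpha_i\theta_i^2=\alpha$, and then Bernoulli's inequality, we get
\[
 \big|e^{\ell_W(s/\sqrt\alpha)}\big|
 =e^{\ell_W(c/\sqrt\alpha)}\prod_i\Big(1+\frac{t^2\theta_i^2}{(\sqrt\alpha+c\theta_i)^2}\Big)^{-\alpha_i/2}
 \lesssim\Big(1+\frac{t^2\delta^2}4\Big)^{-1/(2\delta^2)}\le\Big(1+\frac{t^2}{32}\Big)^{-4}.
\]
The same bound holds for $U$. Hence $|H(s)|\lesssim(1+t^2)^{-4}$.

Let $\Delta_2(x)=(F-P_\alpha)(\alpha+x\sqrt\alpha)$, $\Delta_3=\Delta_2'$ and $\Delta_1(x)=\int_{-\infty}^x\Delta_2$. Since the means agree, we also have $\Delta_1(x)=-\int_x^\infty\Delta_2$. The standardized variables have exponential moments of every order below $1/\delta$, so each $e^{|x|}\Delta_j(x)$ is integrable. Let $g(x)=e^{-x^2/2}$. For $j=1,2,3$, integration by parts gives
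\[
 \int_\R e^{-sx}\Big(\frac{\Delta_j(x)}\gamma+g^{(j)}(x)\Big)dx=\sqrt{2\pi}\,s^j\big(e^{s^2/2}-H(s)\big).
\]
By dominated convergence, the right side tends to zero in $L^1$ on each of the lines $\operatorname{Re}s=\pm1$. Fourier inversion on these lines yields
\[
 \big\|e^{|x|}\big(\Delta_j/\gamma+g^{(j)}\big)\big\|_\infty\to0,\qquad j=1,2,3 .
\]
The case $j=2$ is \eqref{eq:profile}. The four distances are
\[
 \dK=\|\Delta_2\|_\infty,\qquad\dT=\tfrac12\|\Delta_3\|_1,\qquad d_1=\sigma\|\Delta_2\|_1,\qquad d_2=\sigma^2\|\Delta_1\|_1 .
\]
The result follows from $\|g''\|_\infty=1$, $\|g'''\|_1=2+8e^{-3/2}$, $\|g''\|_1=4e^{-1/2}$ and $\|g'\|_1=2$.
\end{proof}

\begin{rem}
The main term in \eqref{eq:profile} is the difference of the first Edgeworth terms of $W$ and $U$. Subtracting two Edgeworth expansions leaves a remainder bound that does not shrink with $V$. The remainder in \eqref{eq:profile} is $o(\gamma)$ however fast $V$ tends to zero.
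\end{rem}

\section{Satterthwaite approximations for quadratic statistics}\label{sec:satt}

We now consider examples from Section 4 of \citet{BRSV}. In each of them, $W=\sum_i\tau_iY_i$ in law, where $\tau_i>0$ and the $Y_i\sim\chi^2_{\nu_i}$ are independent, with $\nu_i\ge1$. Put $T_r=\sum_i\nu_i\tau_i^r$. Then $U\sim\tau\chi^2_\nu$, with
\[
 \nu=\frac{T_1^2}{T_2}\ge1,\qquad\tau=\frac{T_2}{T_1},\qquad V=\frac{T_1T_3}{T_2^2}-1 .
\]

\begin{cor}\label{cor:chi}
For every such sum,
\[
 \tau V\lesssim d_1(W,U)\le4\tau V,\qquad d_2(W,U)\asymp\tau^2\sqrt\nu\,V .
\]
If $\nu\ge2$, then
\[
 \dK(W,U)\asymp\dT(W,U)\asymp\frac V{\sqrt\nu},\qquad\dK(W,U)\le\frac{7.7\,V}{\sqrt\nu}.
\]
If $V>0$ and $\max_i\tau_i^2/T_2\to0$, then $\dK(W,U)\sim V/(3\sqrt{\pi\nu})$.
\end{cor}

\begin{proof}
Here $\alpha=\nu/2$, $\beta=2\tau$ and $\alpha_i\ge1/2$. From $\alpha_i\theta_i^2\le\alpha$ we get $\theta_i\le\sqrt\nu$, so $\Lambda\asymp V/\sqrt\nu$. Now apply Theorems~\ref{thm:explicit}, \ref{thm:main} and~\ref{thm:asymp}.
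\end{proof}

With at least two effective degrees of freedom, the Kolmogorov and total variation errors are thus comparable to the difference of skewnesses.

\subsection{Pooled variances}

Take a fixed number of independent normal samples, with sizes $n_k$, variances $\sigma_k^2$ and sample variances $S_k^2$. The statistic $W_n=\sum_kS_k^2/n_k$ has $\nu_k=n_k-1$ and $\tau_k=\sigma_k^2/(n_k(n_k-1))$. Let $U_n$ be its Satterthwaite approximation. Suppose that $n=\sum_kn_k\to\infty$ and $n_k/n\to c_k>0$. Then $T_r\sim n^{1-2r}t_r$, where $t_r=\sum_kc_k(\sigma_k/c_k)^{2r}$. Corollary~\ref{cor:chi} gives
\[
 \sqrt n\,\dK(W_n,U_n)\to\frac{t_1t_3-t_2^2}{3\sqrt\pi\,t_1t_2^{3/2}} .
\]
The limit is positive unless $\sigma_k/c_k$ is the same for all $k$. The rate obtained by \citet{BRSV} is $O(n^{-1/4})$.

Under Neyman allocation, $n_k=n\sigma_k/\sum_l\sigma_l+O(1)$. Then $\theta_k=1+O(1/n)$, so $V=O(n^{-2})$ and $\dT(W_n,U_n)=O(n^{-5/2})$. In this case their theorem gives $\dK(W_n,U_n)=O(n^{-3/4})$.

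\subsection{Stationary Gaussian time series}

Let $(X_t)$ be a centered stationary Gaussian sequence with unit variance and absolutely summable covariances, and let $W_n=n^{-1}\sum_{t=1}^nX_t^2$. The weights are $\lambda_{j,n}/n$, where the eigenvalues $\lambda_{j,n}$ of the covariance matrix are uniformly bounded. Put $\psi(x)=\sum_{l\in\mathbb Z}\E[X_0X_l]e^{\ii lx}$. By Szeg\H{o}'s theorem, $n^{-1}\sum_j\lambda_{j,n}^r$ tends to $\omega_r=(2\pi)^{-1}\int_{-\pi}^\pi\psi^r$. Corollary~\ref{cor:chi} gives
\[
 \sqrt n\,\dK(W_n,U_n)\to\frac{\omega_3-\omega_2^2}{3\sqrt\pi\,\omega_2^{3/2}} .
\]
This again replaces a rate $O(n^{-1/4})$. Since $\omega_1=1$ and $\psi$ is continuous, the Cauchy--Schwarz inequality shows that the limit vanishes only for white noise.

\subsection{Wishart traces and repeated measures}

Let $W_n$ be the trace of a Wishart matrix with $n$ degrees of freedom and scale matrix $\Sigma/n$. Then $T_r=n^{1-r}\tr(\Sigma^r)$ and $\nu\ge n$. For every $n\ge2$, in every dimension and for every positive definite $\Sigma$,
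\[
 \dK(W_n,U_n)\asymp\dT(W_n,U_n)\asymp
 \frac{\tr(\Sigma)\tr(\Sigma^3)-\tr(\Sigma^2)^2}{\sqrt n\,\tr(\Sigma)\,\tr(\Sigma^2)^{3/2}} .
\]
If the dimension is $d$ and the eigenvalues stay in a compact subset of $(0,\infty)$, this is $O((nd)^{-1/2})$. The earlier Kolmogorov rate is $O((nd)^{-1/4})$.

Consider finally the ANOVA-type statistic for repeated measures, with known covariance $\Sigma$ and hypothesis projection $\mathbf T$. Under the null hypothesis it is a sum of $\chi_1^2$ variables, with weights proportional to the nonzero eigenvalues of $\mathbf T\Sigma$. The last display therefore applies with $n=1$ and with $\mathbf T\Sigma$ in place of $\Sigma$, provided that $\nu\ge2$.

\section{Outlook}\label{sec:outlook}

Two questions are left open. The first concerns total variation when $\alpha<1$. Theorem~\ref{thm:main} places this distance between $\Theta$ and a multiple of $\Lambda^\alpha$. For fixed $\alpha$ the two have the same order in the example of Remark~\ref{rem:threshold}, but we have not determined the order for every choice of scales.

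The second concerns the best constants in Theorem~\ref{thm:explicit}. In the regime of Theorem~\ref{thm:asymp}, our explicit bounds exceed the true error by factors of about $6.2$ for $d_1$, $2.4$ for $d_2$ and $41$ for $\dK$. We do not know the smallest constants that are valid for all parameters.

\appendix

\section{Proofs from Section \ref{sec:stein}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:factors}]
(i) By \eqref{eq:sol},
\[
 xp_a(x)f_h(x)=\oP_a(x)\int_0^xhp_a-P_a(x)\int_x^\infty hp_a .
\]
Both terms lie in $[0,P_a(x)\oP_a(x)]$, so $|f_h|\le m_a$. If $a\le1$, then $\uM(x)\le e^x/a$ and $\oP_a(x)\le\oP_1(x)=e^{-x}$. This gives $m_a\le1/a$. If $a\ge1$, the monotonicity of the Mills ratios and Stirling's formula give
\[
 m_a\le\sup_x\min\{\uM(x),\oM(x)\}\le\uM(a)+\oM(a)=\frac{\Gamma(a)e^a}{a^a}\le\sqrt{\frac{2\pi}a}\,e^{1/12}\le\frac3{\sqrt a}.
\]

(ii) Differentiating \eqref{eq:stein} $j$ times shows that $u=f_h^{(j)}\in\cS$ satisfies
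\[
 xu'-(x-a-j)u=h^{(j)}+jf_h^{(j-1)} .
\]
The left side equals $(xp_{a+j}u)'/p_{a+j}$, so it has mean zero under $\mathcal G_{a+j,1}$. Thus $u$ is the solution \eqref{eq:sol} with shape $a+j$ and with the right side as test function. By Lemma~\ref{lem:known}, this test function takes values in an interval of length $4\|h^{(j)}\|_\infty$. Part (i) gives $\|u\|_\infty\le4m_{a+j}\|h^{(j)}\|_\infty\le12(1+a)^{-1/2}\|h^{(j)}\|_\infty$.

(iii) For either Mills ratio $M$, an antiderivative of $xM''$ is $xM'-M$. The integral representations show that $\uM(0)=1/a$, and that $\oM$ and $x\oM'$ vanish at infinity. Therefore
\[
 \int_0^\infty xk(x,y)\,dx=P_a(y)\big(\oM(y)-y\oM'(y)\big)+\oP_a(y)\Big(y\uM'(y)-\uM(y)+\frac1a\Big).
\]
Now use $P_a\oM=\oP_a\uM$, $y\uM'=1+(y-a)\uM$ and $y\oM'=-1+(y-a)\oM$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
Formula \eqref{eq:e1} is an integration by parts against $e^{-x}$. With $Y=X+\xi+b\xi'$, it gives
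\[
 b\,\E\phi'(Y)=\E\phi(Y)-\E\phi(X+\xi),\qquad \E\phi'(Y)=\E\phi(Y)-\E\phi(X+b\xi').
\]
Subtracting yields \eqref{eq:e2}. The size-biased law of $G_i$ is $\mathcal G_{\alpha_i+1,\theta_i}$, which is the law of $G_i+\theta_i\xi$. Hence $\E[G_i\phi(W)]=\alpha w_i\,\E\phi(W+\theta_i\xi)$. Summing over $i$ gives \eqref{eq:e3}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
We prove a version for partial sums, which is needed for Lemma~\ref{lem:shift}. Let $J\subset(0,\infty)$, $X=\sum_{i:\,\theta_i\in J}G_i$ and $f=f_h$. The proof of \eqref{eq:e3} gives $\E[X\phi(X)]=\alpha\E[\ind_J(\theta)\phi(X+\theta\xi)]$. By \eqref{eq:stein} and \eqref{eq:e1},
\begin{align*}
 \frac{\E h(X)-\E h(U)}\alpha
 &=\E\big[\ind_J(\theta)\{f'(X+\theta\xi)-f(X+\theta\xi)+f(X)\}\big]+\P[\theta\notin J]\,\E f(X)\\
 &=\E\big[\ind_J(\theta)(1-\theta)f'(X+\theta\xi)\big]+\P[\theta\notin J]\,\E f(X).
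\end{align*}
Apply \eqref{eq:e2} to $\phi=f'$, conditionally on $\theta$. This gives
\begin{equation}\label{eq:partial}
\begin{aligned}
 \frac{\E h(X)-\E h(U)}\alpha={}&-\E\big[\ind_J(\theta)(\theta-1)^2f''(X+\xi+\theta\xi')\big]\\
 &+\E[\ind_J(\theta)(1-\theta)]\,\E f'(X+\xi)+\P[\theta\notin J]\,\E f(X).
\end{aligned}
\end{equation}
For $J=(0,\infty)$ we have $X=W$, and the last two terms vanish because $\E\theta=1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:laplace}]
We have $\ell_W(s)=\alpha s-\alpha\E[\theta^{-1}\log(1+s\theta)]$. Thus $\ell_W'(s)=\alpha-\alpha\E[(1+s\theta)^{-1}]$ and $\ell_W''(s)=\alpha\E[\theta(1+s\theta)^{-2}]$. Taylor's formula gives \eqref{eq:ell}. Taking expectations in
\[
 \frac1{1+s\theta}-\frac1{1+s}=-\frac{s(\theta-1)}{(1+s)^2}+\frac{s^2(\theta-1)^2}{(1+s)^2(1+s\theta)}
\]
gives \eqref{eq:elldiff}. For \eqref{eq:D}, integrate \eqref{eq:elldiff} along the segment from $0$ to $s$, and use $e^z-e^w=(z-w)\int_0^1e^{(1-r)z+rw}dr$. The last assertion holds because $D(s)\ge0$ for $s\ge0$.
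\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:density}]
Fix $x>0$ and $c>0$. Put $\kappa(y)=e^{-(x-y)/b}$ for $y\le x$ and $\kappa(y)=e^{-(y-x)/c}$ for $y>x$. The density of $W+b\xi$ at $x$ is at most $\E\kappa(W)/b$. Since $\int_\R\kappa=b+c$, there is an antiderivative $\phi$ of $\kappa$ with $|\phi|\le(b+c)/2$. By \eqref{eq:e1} and \eqref{eq:e3},
\[
 \alpha\,\E[\theta\kappa(W+\theta\xi)]=\E[(W-\alpha)\phi(W)]\le\frac{b+c}2\sqrt\alpha .
\]
For all $y$ and all $u\ge0$ we have $\kappa(y+u)\ge\kappa(y)e^{-u/c}$. Under the probability measure $\theta\,d\P$, the variable $\theta$ has mean $1+V$. Jensen's inequality therefore gives
\[
 \E[\theta\kappa(W+\theta\xi)]\ge\E\kappa(W)\,\E\Big[\theta\,\frac c{c+\theta}\Big]\ge\E\kappa(W)\,\frac c{c+1+V}.
\]
Hence $\E\kappa(W)/b\le(b+c)(c+1+V)/(2bc\sqrt\alpha)$. Take $c=\sqrt{b(1+V)}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
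Put $\eta=\P[\theta<1/2]$. Then $\eta\le4\E[(\theta-1)^2\ind_{\{\theta<1/2\}}]\le4R$, so $\E S=\alpha\eta\le4\alpha R$.

Apply \eqref{eq:partial} with $J=[1/2,\infty)$, so that $X=W-S$, and with $0\le h\le1$. Since $\E\theta=1$,
\[
 |\E[\ind_J(\theta)(1-\theta)]|=\E[(1-\theta)\ind_{\{\theta<1/2\}}]\le\eta .
\]
By \eqref{eq:smooth}, $\mathsf s(b\xi)\le2/b$ and $\|f_h\|_\infty\le m_\alpha$,
\[
 \dT(X,U)\le\alpha m_\alpha\Big(4\,\E\Big[\frac{(\theta-1)^2}\theta\ind_{\{\theta\ge1/2\}}\Big]+2\eta+\eta\Big)\le12\alpha m_\alpha R .
\]
Adding the independent variable $S$ to both $X$ and $U$ does not increase their total variation distance.
\end{proof}

\end{document}
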